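\documentclass{amsart}

\usepackage{amssymb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\Remark}{\medskip\noindent\emph{Remark: }}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Barrier rules for closing a pair trade]
{Barrier rules for closing a pair trade with general jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pair trade is usually closed when the spread reaches either a stop-loss or a take-profit barrier. Larsson, Lindberg and Warfheimer studied this rule for an Ornstein--Uhlenbeck spread with bounded symmetric jumps, and left open whether their free boundary problem has a unique solution and gives the optimal rule. We determine all optimal closing regions of their model: every closed set of positive numbers that contains a half-line occurs, for suitable parameters and a smooth jump density. The free boundary problem always has a solution, but it need not be unique. We then justify barrier rules for a nonincreasing mean reverting drift and centred L\'evy noise, with no assumption on the shape of the jump law. If the downward jumps are at most $J$, a barrier rule with the stop-loss lowered by $J$ is at least as good as every rule with the original stop-loss. For discounted repeated trading with a fixed commission and noise of unbounded variation, a barrier is exactly optimal, provided that trading would be profitable with the stop-loss raised by $J$. Without this proviso, and also for unbounded jumps, a barrier strategy that pays half the commission earns at least the optimal profit.
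\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a pair trade an investor buys one asset and sells a related one short. The trade is profitable if the difference of the prices, the spread, returns to its usual level; see \cite{Gatev} for the history and performance of the strategy. Since the spread may fail to return, the position is protected by a stop-loss. It remains to decide when to take the profit, and the common practice is to do so at a fixed barrier.

For a Gaussian Ornstein--Uhlenbeck spread, Ekstr\"om, Lindberg and Tysk \cite{ELT} proved that this practice is optimal, and the decision to open the trade was added in \cite{LeungLi,SongZhang}. Jumps were introduced by Larsson, Lindberg and Warfheimer \cite{LLW}. Later studies of spreads with jumps, such as \cite{Endres,LeungLu}, optimize within the class of barrier rules. Our aim is to compare this class with all rules. The model has two ingredients:
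\begin{itemize}
\item[--] A L\'evy process $Z$ with $\E|Z_1|<\infty$ and $\E Z_1=0$, which has a Brownian part or downward jumps. We fix $J\in[0,\infty]$ such that no jump is smaller than $-J$.
\item[--] A nonincreasing Lipschitz function $f$ with $xf(x)<0$ for $x\ne0$.
\end{itemize}
The spread is the solution of
\begin{equation}\label{eq:sde}
dU_t=f(U_t)\,dt+dZ_t ,
\end{equation}
its generator is denoted by $\G$, and stopping times refer to the augmented filtration of $Z$. Let $\tau(K)=\inf\{t\ge0:U_t\in K\}$. For a stop-loss level $a<0$ put $\tau_a=\tau((-\infty,a])$, and let $\tau_{a,b}$ be the exit time from $(a,b)$. With a discount rate $r\ge0$, the optimal value and the value of the barrier $b$ are
\[
V^a(x)=\sup_{\tau\le\tau_a}\E_x[e^{-r\tau}U_\tau],\qquad
V^a_b(x)=\E_x[e^{-r\tau_{a,b}}U_{\tau_{a,b}}].
\]
The \emph{closing region}, and the profit of a trade opened at the best level, are
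\[
S=\{x>a:V^a(x)=x\},\qquad M_a=\sup_{x}\big(V^a(x)-x\big).
\]

By the \emph{LLW model} we mean the case where $f(x)=-\mu x$ and $Z$ is a Brownian motion with volatility $\sigma>0$ plus an independent compound Poisson process, with intensity $\lambda>0$ and a continuous, symmetric, compactly supported jump density $\varphi$. For this model and $r=0$, the authors of \cite{LLW} considered the free boundary problem
\begin{align}\label{eq:FBP}
\begin{aligned}
\G u(x)&=0, && x\in(a,b),\\
u(x)&=x, && x\notin(a,b),\\
u'(b)&=1.
\end{aligned}
\end{align}
They proved that $u=V^a=V^a_b$ if a solution $(u,b)$ also satisfies
\begin{equation}\label{eq:conditions}
\G u(x)\le0\quad\text{for }x>b,\qquad u(x)\ge x\quad\text{for }x\in\RR .
\end{equation}
They conjectured that \eqref{eq:FBP} has exactly one solution and that the second inequality always holds, and they reported computations suggesting that the first may fail.

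The general theory does not decide these questions. Without a stop-loss, a barrier can be shown to be optimal by comparing paths with different starting points, as is done for autoregressive sequences in \cite{CIN}. With a stop-loss the lower path may be stopped first, and the comparison breaks down. The criteria of \cite{CST,ChristensenSohr} allow jumps in both directions, but they assume that an auxiliary function is monotone. Our first result shows that, as the jump law varies, the closing region has no structure beyond the obvious.

\begin{theorem}\label{thm:sets}
Fix $r\ge0$. A set $S\subset\RR$ is the closing region of the LLW model for some $a,\mu,\sigma,\lambda,\varphi$ if and only if it is closed in $\RR$, is contained in $(0,\infty)$, and contains a half-line. For such a set the parameters can be chosen so that $\varphi\in C^\infty$ and so that every optimal $\tau\le\tau_a$ satisfies
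\[
\tau(S)\wedge\tau_a\le\tau\le\tau(\interior S)\quad\text{a.s.}
\]
\end{theorem}

Thus the optimal rule may need infinitely many take-profit intervals, and the boundary of $S$ may be a Cantor set of positive measure. Irregular contact sets are classical when the payoff may be chosen freely \cite{Schaeffer}. Here the payoff and the drift are linear, and the irregularity comes from the jumps. We deduce in Section~\ref{sec:FBP} that both the uniqueness conjecture and the conjecture $u(x)\ge x$ fail in general, and we prove there that a solution of \eqref{eq:FBP} always exists. The densities that we construct are not unimodal, so these counterexamples do not concern the truncated normal density used in the computations of \cite{LLW}.

The other two theorems hold for the general model \eqref{eq:sde}. The first of them limits what a complicated rule can gain over a barrier.

\begin{theorem}\label{thm:single}
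Let $b=\min S$ and $B=\min\{y:[y,\infty)\subset S\}$.
\begin{itemize}
\item[a)] If $J<\infty$, then $V^{a-J}_B(x)\ge V^a(x)$ for all $x\in\RR$.
\item[b)] For every $J\le\infty$,
\[
V^a(x)-V^a_b(x)\le\sup_{y\le a+J}\big(V^a_b(y)-y\big),\quad x\le b,
\]
and $\sup_y(V^a_b(y)-y)\ge\frac12M_a$.
\end{itemize}
In the class of models \eqref{eq:sde}, the shift $J$ in a) cannot be reduced, whatever barrier is used, and the factor $\frac12$ in b) cannot be increased for the barrier $b=\min S$.
\end{theorem}

In words, part b) says that the barrier loses at most the profit of one further barrier trade, opened within one jump of the stop-loss.

In practice a pair is traded many times, and this changes the picture. A \emph{strategy} is a sequence of stopping times $\alpha_1\le\beta_1\le\alpha_2\le\cdots$, possibly infinite, such that $\alpha_i\to\infty$ and $U>a$ on each $[\alpha_i,\beta_i)$. With a commission $c$ per trade its profit is
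\begin{equation}\label{eq:profit}
\sum_{i}\E_x\big[e^{-r\beta_i}U_{\beta_i}-e^{-r\alpha_i}(U_{\alpha_i}+c);\,\alpha_i<\infty\big].
\end{equation}
Let $P^a_c(x)$ be the supremum of \eqref{eq:profit}. We say that a strategy \emph{has barrier $b$} if every $\beta_i$ is the first time $t\ge\alpha_i$ with $U_t\notin(a,b)$. The opening times are not restricted.

\begin{theorem}\label{thm:repeated}
Assume that $r>0$, that $c>0$, and that $Z$ has unbounded variation, as it does when it has a Brownian part.
\begin{itemize}
\item[a)] If $a+J<0$ and $c<M_{a+J}$, then there is a level $b$ such that, from every starting point, a strategy with barrier $b$ is optimal. The same $b$ serves all stop-loss levels that satisfy these two inequalities.
\item[b)] For all $a<0$ and $J\le\infty$ there is a level $b$ such that, from every starting point $x$, some strategy with barrier $b$ and commission $c/2$ has profit at least $P^a_c(x)$.
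\end{itemize}
\end{theorem}

\Remark The condition in a) means that trading would be profitable with the stop-loss raised by one jump. If $J<|a|$, it holds for all small commissions. If $c\ge M_a$, it is optimal not to trade, so only the range $M_{a+J}\le c<M_a$ is then left to part b). In a Gaussian model where all trading ends at the stop-loss, Song and Zhang \cite{SongZhang} observed numerically that the closing level is insensitive to $a$. The idea of comparing an optimal mechanism with a simple one that has extra resources is borrowed from \cite{BulowKlemperer,RoughgardenTardos}.

\medskip
Sections~\ref{sec:sets}, \ref{sec:single} and \ref{sec:repeated} contain the proofs of the three theorems. In Section~\ref{sec:FBP} we return to the problem \eqref{eq:FBP}.

\section{Proof of Theorem \ref{thm:sets}}\label{sec:sets}

\subsection{Some general facts}
This subsection concerns the general model. Let $U^x$ be the solution started at $x$ and let $Z^*_t=\sup_{s\le t}|Z_s|$. The process $U^x-Z$ solves an ordinary differential equation, and the properties of $f$ give
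\begin{equation}\label{eq:order}
0\le U^y_t-U^x_t\le y-x\quad(x\le y),\qquad |U^x_t|\le|x|+2Z_t^*.
\end{equation}
Wald's identity, applied to the increments over unit time intervals, shows that $\E Z^*_\tau\le C(1+\E\tau)$ for stopping times $\tau$.

We have $\E_x\tau_a<\infty$. Indeed, from a point $x\le1$ the stop-loss is reached within unit time if $Z_1<a-1-f(a)$, and this event has positive probability \cite[\S24]{Sato}. From a point $y>1$ the spread reaches $(-\infty,1]$ no later than $y+f(1)t+Z_t$ does, which takes mean time $O(y)$. The claim follows by repeated trials. Hence
\[
\ell(x)=\E_x\int_0^{\tau_a}e^{-rt}\,dt
\]
is finite. It vanishes for $x\le a$ and is nondecreasing by \eqref{eq:order}. Put
\[
g(x)=f(x)-rx,\qquad\Gamma(s,t)=\int_s^te^{-ru}g(U_u)\,du .
\]
The function $g$ is nonincreasing, with $xg(x)<0$ for $x\neq0$. Since $f(U)\le f(a)$ before $\tau_a$, it follows from \eqref{eq:sde} and \eqref{eq:order} that $\sup_{t\le\tau_a}|U_t|$ and $\int_0^{\tau_a}e^{-rt}|g(U_t)|\,dt$ are integrable. Integration by parts therefore gives
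\begin{equation}\label{eq:gain}
\E_x[e^{-r\tau}U_\tau]=x+\E_x\Gamma(0,\tau),\quad\tau\le\tau_a .
\end{equation}
We write $v(x)=V^a(x)-x$ and $v_b(x)=V^a_b(x)-x$.

We use the following standard result; see \cite[Ch.~I, \S2]{PS}. Consider optimal stopping of a right continuous, quasi-left continuous strong Markov process, with a continuous gain that is dominated by an integrable variable. If the value function is lower semicontinuous, then the value process is a supermartingale. It is a martingale up to the first time at which value and gain agree, and this time is optimal if it is finite. For a bounded discounted gain it may also be infinite.

\begin{lemma}\label{lem:basic}
For $I=(a,b)$, $b\le\infty$, let $v^I(x)=\sup_{\tau\le\tau_{a,b}}\E_x\Gamma(0,\tau)$. Then $v^I$ is lower semicontinuous, it is positive on $I\cap(-\infty,0)$, and $\tau(\{v^I=0\})$ is optimal. The function $v$ is bounded, and $S$ is a closed subset of $[0,\infty)$ that contains a half-line.
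\end{lemma}

\begin{proof}
Let $x\in I$ and let $\rho_\delta$ be the exit time of $U^x$ from $(a+\delta,b-\delta)$. By quasi-left continuity, $\rho_\delta\uparrow\tau_{a,b}$ as $\delta\downarrow0$. If $|y-x|\le\delta$ and $\tau$ is admissible for $x$, then $\tau\wedge\rho_\delta$ is admissible for $y$, and
\[
v^I(y)\ge\E_x\Gamma(0,\tau\wedge\rho_\delta)-\delta\Lip(g)\ell(x).
\]
This proves lower semicontinuity in $I$; outside $I$ it holds because $v^I\ge0$. Optimality now follows from the result just recalled, applied to $(t,U_t,\Gamma(0,t))$ stopped at $\tau_{a,b}$. At a negative point of $I$, holding until the exit from a small neighbourhood gives a positive gain.

It remains to treat large $x$. Let $\rho=\tau((-\infty,1])$ and $C_0=g(a)\ell(1)$. For $\tau\le\tau_a$,
\begin{equation}\label{eq:descent}
\E_x\Gamma(0,\tau)\le\E_x\Gamma(0,\tau\wedge\rho)+C_0\,\E_x[e^{-r\rho};\rho<\tau],
\end{equation}
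so that $v\le C_0$. Take a smooth $\phi\ge0$ with $\phi=1$ on $(-\infty,1]$ and $\phi=0$ on $[2,\infty)$, and put $\phi_n(y)=\phi(y/n)$. Then $|\G\phi_n|\le C(1+|f|)/n$, so $g+C_0\G\phi_n\le0$ on $[1,\infty)$ for large $n$. For $x\ge2n$, Dynkin's formula bounds the right hand side of \eqref{eq:descent} by
\[
\E_x\int_0^{\tau\wedge\rho}e^{-rt}(g+C_0\G\phi_n)(U_t)\,dt\le0 . \qedhere
\]
\end{proof}

\subsection{A boundary value problem with a prescribed solution}
Consider the LLW model with $r\le\frac12$, $\sigma^2=2$ and $\lambda=1-r$. If $u(x)=x+(\mu+r)w(x)$, then
\begin{equation}\label{eq:reduction}
(\G-r)u=(\mu+r)(\lambda\varphi*w-\A w-x),\qquad \A w=w-w''+\mu xw'.
\end{equation}
We prescribe $w$ to the right of a point $b$ and regard $\varphi$ as the unknown. The relevant jumps will have size close to $|a|$. They carry the spread from the take-profit zone to just above the stop-loss, where $w$ has a boundary layer of known shape. This leads to a Volterra equation for $\varphi$, and we must show that its solution is nonnegative. By symmetry the same jumps also act upwards, which we handle by a fixed point argument.

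\begin{prop}\label{prop:construction}
There is a number $b>1$ with the following property. Let $B>b$, and let $\psi,\chi\in C^\infty(\RR)$ vanish on $(-\infty,b]$, with $\psi=0$ and $\chi>0$ on $(B,\infty)$. Then there are $\varepsilon>0$, $a<0$, $\mu>0$, a smooth, symmetric, compactly supported density $\varphi$, and $w\in C(\RR)\cap C^\infty([a,\infty))$ such that
\[
w=0\ \text{on }(-\infty,a],\qquad w>0\ \text{on }(a,b),\qquad w=\varepsilon\psi\ \text{on }[b,\infty),
\]
and such that $\lambda\varphi*w-\A w-x$ equals $-\varepsilon\chi$ on $(a,B]$ and is negative on $(B,\infty)$.
\end{prop}

\begin{proof}
\emph{Step 1: the limiting profile.} Let $q$ be the distribution function of a smooth even density that is positive exactly on $(-1,1)$ and nondecreasing on $(-\infty,0]$. Fix $d\ge2$ with $d^2>2\|q''\|_\infty$, and put
\[
p=1-d,\quad b=1+d,\quad Q(x)=q\big((x-1)/d\big),\quad m_0=Q+2Q'+Q''.
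\]
Then $m_0>0$ on $(p,\infty)$, because $Q''\ge0$ on $(-\infty,1]$ and $Q\ge\frac12>|Q''|$ on $[1,\infty)$. Moreover,
\begin{equation}\label{eq:edge}
\int_p^xm_0\,dy\le(d+2)Q(x)+Q'(x)\le(d+2)m_0(x),\quad p\le x\le0 .
\end{equation}
Define
\[
w_0(x)=\int_x^\infty\!\!\int_y^\infty e^{y-z}\big(1-Q(z)\big)\,dz\,dy,\qquad k_0=x+w_0-w_0''.
\]
The function $w_0$ is positive on $(-\infty,b)$ and zero on $[b,\infty)$. It satisfies $-1\le w_0'\le0$ and $w_0''=w_0'+1-Q$. Hence $k_0'=Q+Q'$ and $k_0'+k_0''=m_0$. Since $k_0(b)=b$ and $\int_p^bQ\,dx=d$, we get $k_0=0$ on $(-\infty,p]$ and $k_0\ge0$. In particular, $w_0(x)=-x+O(1)$ as $x\to-\infty$.

Let $L=B+3$ and
\[
w_1=w_0+\varepsilon\psi,\qquad k_1=x+w_1-w_1''-\varepsilon\chi,\qquad m_1=k_1'+k_1''.
\]
As $\int_p^{B+1}m_0\,dx=B+2$, we can fix $\varepsilon>0$ so small that
\begin{equation}\label{eq:eps}
m_1>0\ \text{on }[0,L],\qquad\int_p^{B+1}m_1\,dx<L.
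\end{equation}

\emph{Step 2: the boundary layer.} Let $a=-A$ and $\mu=A^{-3}$, where $A$ is large; in particular $a+L-p<p$. Put
\[
\mathcal B=\big\{j\in C([a,1]):\ |j|\le A^{-1/2},\ j=0\text{ on }[a+B-p,1]\big\}.
\]
The estimates below are uniform in $j\in\mathcal B$ as $A\to\infty$. Let $\tilde w$ solve
\[
\A\tilde w=-x+k_0+j\ \text{ in }(a,1),\qquad\tilde w(a)=0,\quad\tilde w(1)=w_0(1).
\]
We compare it with $\bar w(x)=w_0(x)-w_0(a)e^{a-x}$, for which $\bar w'=O(A)$. The difference $\eta=\tilde w-\bar w$ satisfies
\[
\A\eta=j-\mu x\bar w'=O(A^{-1/2}),\qquad\eta(a)=0,\quad\eta(1)=O(Ae^{-A}).
\]
The maximum principle gives $\|\eta\|_\infty=O(A^{-1/2})$. The equation, the bound $|\mu x|\le A^{-2}$ and the inequality $\|\eta'\|_\infty\le2\|\eta\|_\infty+\|\eta''\|_\infty$ give the same estimate in $C^2([a,1])$. On $[0,1]$ we have $j=0$, and two differentiations of the equation give it in $C^4([0,1])$.

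Fix a smooth cutoff $\theta$ that is $1$ near $(-\infty,0]$ and $0$ near $[1,\infty)$. Define $w=\theta\tilde w+(1-\theta)w_1$ on $[a,\infty)$ and $w=0$ on $(-\infty,a]$. Then $w\le A+O(1)$, and $w$ and $w'$ are $O(1)$ on $[p,\infty)$. For large $A$ we have $w>0$ on $[0,b)$. On $(a,0)$ we have $\A w>0$, so the maximum principle gives $w>0$ there too. Put
\[
k=x+\A w-\varepsilon\chi\ \text{ on }[p,L],\qquad\kappa(t)=A^{-1}w(a+t).
\]
The function $k$ is smooth, it equals $k_0$ on $[p,0]$, and
\begin{equation}\label{eq:close}
\|k-k_1\|_{C^2([p,L])}=O(A^{-1/2}),\qquad\|\kappa-(1-e^{-t})\|_{C^2([0,L-p])}=O(A^{-1}).
\end{equation}

\emph{Step 3: the Volterra equation.} We look for $m$ with
\begin{equation}\label{eq:volterra}
\int_p^x\kappa(x-y)m(y)\,dy=k(x),\quad p\le x\le L.
\end{equation}
Both sides and their first derivatives vanish at $p$. With $h=k'+k''$, the equation is therefore equivalent to
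\[
\kappa'(0)m(x)+\int_p^x(\kappa'+\kappa'')(x-y)m(y)\,dy=h(x).
\]
By \eqref{eq:close}, $\kappa'(0)=1+O(A^{-1})$ and $\kappa'+\kappa''=O(A^{-1})$. The Neumann series gives a unique solution, of the form
\[
\kappa'(0)m(x)=h(x)+\int_p^x\gamma(x-y)h(y)\,dy,\qquad\|\gamma\|_\infty=O(A^{-1}).
\]
Hence $\|m-m_1\|_\infty=O(A^{-1/2})$, and $m>0$ on $[0,L]$ by \eqref{eq:eps}. On $[p,0]$ we have $h=m_0$, and \eqref{eq:edge} shows that $m\ge0$ there. The extension of $h$ by zero to the left of $p$ is smooth, so the same is true of $m$.

\emph{Step 4: the fixed point.} Define
\[
\Phi j(x)=A^{-1}\int_p^Bm(y)w(x-a+y)\,dy,\quad a\le x\le1 .
\]
This involves $w$ only on $[p,\infty)$. Thus $\Phi j$ is smooth, $\Phi j$ and its derivative are $O(A^{-1})$, and $\Phi j(x)=0$ for $x\ge a+B-p$. For large $A$, the map $\Phi$ therefore sends $\mathcal B$ into a compact subset of $\mathcal B$. It is continuous, because $\tilde w$ depends continuously on $j$ in $C^2([a,1])$ and in $C^4([0,1])$, and hence so does $m$ in $C([p,L])$. Schauder's theorem gives $j=\Phi j$. We keep this $j$. It is smooth, so $w\in C^\infty([a,\infty))$.

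\emph{Step 5: the density.} Let $0\le\xi\le1$ be smooth, with $\xi=1$ on $(-\infty,B]$ and $\xi=0$ on $[B+1,\infty)$. Choose $N>A+L+\|w\|_\infty$ and put
\[
\lambda\varphi(z)=A^{-1}(\xi m)(a+|z|)+\omega(|z|),
\]
where $\omega\ge0$ is smooth and supported in $[N,N+1]$. The first term vanishes near $z=0$ and has mass $O(A^{-1})$, so $\omega$ can be chosen to make $\varphi$ a smooth probability density. Extend $j$ by zero. For $x>a$,
\[
\lambda\varphi*w(x)=j(x)+\int\kappa(x-y)(\xi m)(y)\,dy+\int\omega(z)w(x-z)\,dz.
\]
The last term vanishes for $x\le a+N$ and never exceeds $\|w\|_\infty$. The middle term is zero on $(a,p]$ and equals $k$ on $[p,B]$. This gives the required identity on $(a,B]$.

On $(B,\infty)$ we have $\A w=j=0$. For $B<x\le L$ the middle term is at most $k(x)=x-\varepsilon\chi(x)<x$, since $\kappa$ and $m$ are nonnegative in \eqref{eq:volterra}. For every $x$ it is at most $(1+O(A^{-1}))\int_p^{B+1}m\,dy$, which is less than $L$ for large $A$ by \eqref{eq:eps}. Since $a+N>L+\|w\|_\infty$, we get $\lambda\varphi*w(x)<x$ for $x>L$ as well.
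\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sets}]
For the necessity it remains, by Lemma~\ref{lem:basic}, to show that $v(0)>0$. Start at $0$ and close at the first jump or on reaching a small level $\delta>0$, unless $a/2$ is reached first; in that case continue optimally. Before the first jump $U$ is a nondegenerate diffusion. Its exit time from $(a/2,\delta)$ has mean $O(\delta)$, so the expected loss on $(0,\delta)$ is $O(\delta^2)$. By Hopf's lemma the discounted probability of reaching $a/2$ first is at least a constant times $\delta$. Since $v(a/2)>0$, the gain is positive for small $\delta$.

Conversely, let $S$ be as in the theorem. The LLW model is preserved by changes of the units of time and price. We may thus assume that $r\le\frac12$ and that $\min S$ is the number $b$ of Proposition~\ref{prop:construction}. Choose $B>b$ with $[B,\infty)\subset S$, and smooth functions $\psi,\chi\ge0$ with
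\[
\{\psi>0\}=(b,\infty)\setminus S,\qquad\{\chi>0\}=\interior S.
\]
Let $w$ be given by the proposition, and let $u=x+(\mu+r)w$. The function $w$ is smooth on $[a,\infty)$ and has compact support. It\^o's formula, applied between the jump times, and \eqref{eq:gain} give, for $\tau\le\tau_a$,
\[
\E_x[e^{-r\tau}U_\tau]=u(x)-(\mu+r)\E_x[e^{-r\tau}w(U_\tau)]+\E_x\int_0^\tau e^{-rt}(\G-r)u(U_t)\,dt .
\]
In $(a,\infty)$ the function $w\ge0$ vanishes exactly on $S$. By \eqref{eq:reduction}, $(\G-r)u$ is negative on $\interior S$ and zero on the rest of $(a,\infty)$. The last two terms are therefore nonpositive, and both vanish for $\tau=\tau(S)\wedge\tau_a$. Hence $V^a=u$ and the closing region is $S$.

For any optimal $\tau$ both terms must vanish. The first then gives $\tau\ge\tau(S)\wedge\tau_a$. The second gives $\tau\le\tau(\interior S)$, by the right continuity of the paths.
\end{proof}

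\section{Proof of Theorem \ref{thm:single}}\label{sec:single}

From now on the model is the general one. Note that a path that starts above $x+J$ cannot get below $x$ without visiting $[x,x+J]$.

\subsection{A counting lemma}\label{subsec:count}
We cut a trade with an arbitrary closing set into barrier trades and waiting periods. The construction will be used again in Section~\ref{sec:repeated}.

Let $b\ge0$, and let $K\subset[b,\infty)$ and $O\subset(a,b)$ be closed subsets of $\RR$, where $O$ may be empty. Start $U$ at $x\in(a,b]$, and put $\tau=\tau(K)\wedge\tau_a$ and $T_0=0$. If $T_{k-1}<\tau$, define
\[
R_k=\inf\{t\ge T_{k-1}:U_t\notin(a,b)\},\qquad D_k=\inf\{t\ge R_k:U_t\le b+J\}.
\]
Then $R_k\le\tau$, and $U\ge b$ on $[R_k,D_k]$ if $R_k<\tau$. If $D_k<\tau$, let $Y^k$ be the solution of \eqref{eq:sde} that starts from $b$ at time $D_k$ and is driven by the same noise as $U$. Put
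\[
T_k=\inf\{t\ge D_k:Y^k_t\in O\text{ or }Y^k_t\le a\}.
\]
Times that are not defined in this way are infinite. By \eqref{eq:order},
\begin{equation}\label{eq:shadow}
0\le U_t-Y^k_t\le J,\quad t\ge D_k.
\end{equation}

The intervals $[D_k,T_k)$ with $D_k<\tau$ are disjoint and lie in $[0,\tau_a)$. Given the past at $D_k$, the length $T_k-D_k$ has a fixed positive mean. Hence $\sum_k\PP_x(D_k<\tau)<\infty$, and $[0,\tau)$ is divided into finitely many intervals of the three types
\begin{equation}\label{eq:types}
[T_{k-1},R_k),\qquad[R_k,D_k\wedge\tau),\qquad[D_k,T_k\wedge\tau).
\end{equation}
Those of the first type are barrier trades. On the second type $g(U)\le0$, and on the third type $g(U)\le g(Y^k)$. The barrier trades after the first are counted, with discounting, by
\[
n_a=\sum_{k\ge1}\E_x[e^{-rT_k};T_k<\tau,\,Y^k_{T_k}\le a],\qquad
n_O=\sum_{k\ge1}\E_x[e^{-rT_k};T_k<\tau,\,Y^k_{T_k}\in O].
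\]

\begin{lemma}\label{lem:count}
We have $n_a\le1$.
\end{lemma}

\begin{proof}
On $\{D_k<\tau\}$ let $\zeta_k$ be the first time at which $Y^k\le a$. Then $T_k\le\zeta_k\le\tau_a$ by \eqref{eq:shadow}. Put $T_k'=T_k$ if $T_k<\tau$, and $T'_k=\zeta_k$ otherwise. The second case can occur only for the last index, so the intervals $[D_k,T'_k)$ are still disjoint subsets of $[0,\tau_a)$. By the strong Markov property at $D_k$ and at $T_k$,
\begin{align*}
\E_x\Big[\int_{D_k}^{T_k'}e^{-rt}\,dt;\,D_k<\tau\Big]
&=\ell(b)\E_x[e^{-rD_k};D_k<\tau]-\E_x[e^{-rT_k}\ell(Y^k_{T_k});T_k<\tau]\\
&\ge\E_x\big[e^{-rT_k}\big(\ell(b)-\ell(Y^k_{T_k})\big);T_k<\tau\big].
\end{align*}
We have $\ell\le\ell(b)$ on $O$ and $\ell=0$ on $(-\infty,a]$. Summation over $k$ gives $\ell(x)\ge\ell(b)n_a$. Finally, $0<\ell(x)\le\ell(b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single} a) and b)]
a) Let $I=(a-J,B)$. We show that $v^I>0$ on all of $I$. By Lemma~\ref{lem:basic} it is enough to consider $0\le x<B$.

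Suppose that $[x,x+J]\subset S$. From any higher point, the optimal rule for $v$ would then close before the spread gets below $x$. Since $g\le0$ on $[x,\infty)$, this would give $[x,\infty)\subset S$, contrary to $x<B$. Hence there is $y\in[x,x+J]$ with $v(y)>0$.

Let $\tau$ be the optimal time for $v(y)$ from Lemma~\ref{lem:basic}. Before $\tau$ we have $U^y\in(a,B)$, so $U^x\in I$ and $g(U^x)\ge g(U^y)$ by \eqref{eq:order}. Thus $v^I(x)\ge v(y)>0$.

By Lemma~\ref{lem:basic}, the exit time from $I$ is therefore optimal for $v^I$. This means that $v^I(x)=V_B^{a-J}(x)-x$ for all $x$. The optimal time for $v$ does not exceed this exit time, so $v\le v^I$.

b) We may assume $a<x\le b$. Use the construction above with $K=S$ and $O=\emptyset$, so that $v(x)=\E_x\Gamma(0,\tau)$. The intervals of the second type in \eqref{eq:types} contribute at most zero. The same holds for the third type, because the conditional mean of $\int_{D_k}^{T_k\wedge\tau}e^{-rt}g(Y^k_t)\,dt$, given the past at $D_k$, is at most $e^{-rD_k}v(b)=0$. Consequently,
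\[
v(x)\le v_b(x)+\sum_{k\ge1}\E_x[e^{-rT_k}v_b(U_{T_k});T_k<\tau].
\]
By \eqref{eq:shadow} we have $U_{T_k}\le a+J$, and $\sup_{y\le a+J}v_b(y)\ge v_b(a)=0$. Lemma~\ref{lem:count} now gives the first inequality. From a point above $b$ nothing is gained until the spread reaches $(-\infty,b]$. Hence $M_a=\sup_{x\le b}v(x)\le2\sup v_b$.
\end{proof}

\subsection{Sharpness}
Two examples prove the last assertion of Theorem~\ref{thm:single}. In both, $r=0$ and $Z$ is a compound Poisson process. For parameters $\varepsilon,\theta,\kappa\in(0,1)$, the drift $f$ equals $\varepsilon$ on $(-\infty,-\theta/2]$, equals $-\varepsilon\kappa$ on $[\theta/2,\infty)$, vanishes at $0$, and is linear on the two remaining intervals.

\emph{The shift $J$.} By scaling, let $J=1$. Given $0\le s<1$, take $\theta=(1-s)/6$, $\kappa=2/5$, $a=-2\theta$ and $x=1-\theta$. Let $Z$ have jumps $-1$ and $-1+2\theta$, each at rate $\frac12$, and jumps $+n$ at rate $(1-\theta)/n$. From any point below $3\theta/2$ a downward jump leads below $a-s$. For either stop-loss level, the mean time spent below $0$ with an open position is thus at most $1$, and no rule gains more than $\varepsilon$.

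Let $\varepsilon\to0$ and $n\to\infty$. With probability tending to one, the first two jumps are downward and the drift moves the spread by less than $\theta/2$ before the second. The first jump then lands within $\theta/2$ of $-\theta$ or of $\theta$, with equal probabilities, and the second triggers either stop-loss. Close at the first jump unless it equals $-1$, and otherwise at the second. This gives
\[
V^a(x)-x\ge\varepsilon\big(-\tfrac25+\tfrac12+o(1)\big)>0.
\]
A barrier $b'\le x$ gains nothing. A barrier $b'>x$ is not reached before the first upward jump. Hence, uniformly in $b'>x$,
\[
V^{a-s}_{b'}(x)-x\le\varepsilon\big(-\tfrac25+\tfrac12-\tfrac15+o(1)\big)<0 .
\]

\emph{The factor $\frac12$.} Take $\theta=\frac14$, $a=-\frac12$, and jumps $\pm1$, each at rate $\frac12$. A downward jump from $(a,0]$ triggers the stop-loss, so $v\le2\varepsilon$. Start at $\frac14$ and put $t_0=1/(8\varepsilon\kappa)$. Before $t_0\wedge\tau_a$ the spread stays in $[\frac18,\frac14]+\{0,1,2,\dots\}$, where $g=-\varepsilon\kappa$. For $\varepsilon\le\frac1{16}$ and $\tau\le\tau_a$ we get
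\[
\E_{1/4}\Gamma(0,\tau)\le\big(-\tfrac18+2\varepsilon\big)\PP_{1/4}(\tau>t_0)\le0 .
\]
Thus $b\le\frac14$. Every jump then leaves $(a,b)$, and $v_b\le\varepsilon$.

On the other hand, start at $-\frac38$ and close at $t\wedge\tau_a$. If $\varepsilon t<\frac18$, the gain is at least $\varepsilon(L_t-\kappa t)$, where $L_t$ is the mean time that $Z$ spends at $0$ before time $t$ and before it hits $-1$. As $t\to\infty$ we have $L_t\to2$. Choosing first $t$ large, then $\kappa$ small, and then $\varepsilon$ small, we make $M_a/\varepsilon$ arbitrarily close to $2$. This completes the proof of Theorem~\ref{thm:single}.

\Remark Both examples have a nonlinear drift. We do not know the sharp constants for a linear drift. Nor do we know the sharp factor in Theorem~\ref{thm:single}~b) for the best barrier, or in Theorem~\ref{thm:repeated}~b).

\section{Proof of Theorem \ref{thm:repeated}}\label{sec:repeated}

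We first describe the optimal strategy. As is usual in switching problems (see, for example, \cite{HJ}), we do this through the difference between the values of an open and a closed position.

By \eqref{eq:order} and \eqref{eq:gain}, the profit \eqref{eq:profit} equals $\sum_i\E_x[\Gamma(\alpha_i,\beta_i)-ce^{-r\alpha_i}]$. Write $P=P^a_c$, so that $0\le P\le g(a)/r$. Let $H(x)-c$ be the supremum of the profit over strategies with $\alpha_1=0$, and put $\Delta=H-P$. Then $0\le\Delta\le c$, and $\Delta=0$ on $(-\infty,a]$.

The functions $P$ and $H$ are uniformly continuous. To see this, it suffices to consider strategies with profit at least $-c$. For these, $\sum_i\E_xe^{-r\alpha_i}\le C_1=1+g(a)/(rc)$. Let $|y-x|\le\delta$, and use such a strategy for $U^x$ to trade $U^y$, cutting a trade short when $U^y\le a$. At that moment $U^x\le a+\delta$, so the profit decreases by at most
\[
\delta\Lip(g)/r+C_1g(a)\ell(a+\delta).
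\]
Since $Z$ has unbounded variation, $\liminf_{t\downarrow0}Z_t/t=-\infty$ a.s.\ \cite[Theorem 47.1]{Sato}. The drift is at most $f(a)$ before $\tau_a$, so $\ell(a+\delta)\to0$ as $\delta\to0$.

The argument also shows that a nearly optimal strategy for one point serves all nearby points. A countable partition of $\RR$ therefore gives the dynamic programming equations
\[
P(x)=\sup_\alpha\E_x\big[e^{-r\alpha}(H(U_\alpha)-c)\big],\qquad
H(x)=\sup_{\beta\le\tau_a}\E_x\big[\Gamma(0,\beta)+e^{-r\beta}P(U_\beta)\big].
\]
Put $O=\{\Delta=c\}$ and $K=\{x>a:\Delta(x)=0\}$. By the result recalled in Section~\ref{sec:sets}, $e^{-rt}P(U_t)$ is a supermartingale, and a martingale up to $\tau(O)$. Likewise $\Gamma(0,t)+e^{-rt}H(U_t)$ is a supermartingale up to $\tau_a$, and a martingale up to $\tau(K)\wedge\tau_a$. Subtraction gives, for stopping times $\rho$,
\begin{align}
\Delta(x)&\ge\E_x[\Gamma(0,\rho)+e^{-r\rho}\Delta(U_\rho)]&&\text{if }\rho\le\tau(O)\wedge\tau_a,\label{eq:super}\\
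\Delta(x)&\le\E_x[\Gamma(0,\rho)+e^{-r\rho}\Delta(U_\rho)]&&\text{if }\rho\le\tau(K)\wedge\tau_a.\label{eq:sub}
\end{align}

Consider the strategy that opens on entering $O$ and closes on entering $\{\Delta=0\}$. These sets are a positive distance apart, so its trading times tend to infinity. Iteration of the two martingale identities shows that it is optimal.

\begin{lemma}\label{lem:regions}
We have $S\subset K\subset[0,\infty)$ and $O\subset(a,0]$.
\end{lemma}

\begin{proof}
Since $e^{-rt}P(U_t)$ is a supermartingale, $H\le v+P$, and hence $S\subset K$. Let $\rho$ be the exit time from a small neighbourhood of $x$. If $x\in K$ and $x<0$, the right hand side of \eqref{eq:super} is positive. If $x\in O$ and $x>0$, the right hand side of \eqref{eq:sub} is less than $c$. Both are impossible.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\tilde\Delta$ be the function $\Delta$ for an arbitrary stop-loss level $\tilde a<0$, and let $x\le y$. Let $\rho$ be the first time at which $U^x\in O$, or $U^x\le a$, or $\tilde\Delta(U^y)=0$. If $\tilde\Delta(U^y_\rho)=0$ a.s.\ on $\{U^x_\rho\le a\}$, then $\Delta(x)\ge\tilde\Delta(y)$.
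\end{lemma}

\begin{proof}
Apply \eqref{eq:super} to $\Delta$ and $U^x$, and \eqref{eq:sub} to $\tilde\Delta$ and $U^y$. We have $g(U^x)\ge g(U^y)$ at all times. At time $\rho$, either $\Delta(U^x_\rho)=c$ or $\tilde\Delta(U^y_\rho)=0$. In both cases $\Delta(U^x_\rho)\ge\tilde\Delta(U^y_\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repeated}]
a) We first show that $O$ contains an interval which the spread cannot jump across on its way down. Take $\tilde a=a+J$. Since $c<M_{\tilde a}$, the optimal profit for this stop-loss is positive at some point. Its opening region is therefore not empty, and there is $y_0\in(a+J,0]$ with $\tilde\Delta(y_0)=c$. If $x\in[y_0-J,y_0]$, then $U^x\le a$ implies $U^{y_0}\le\tilde a$ by \eqref{eq:order}. Lemma~\ref{lem:compare} gives $\Delta(x)=c$, that is,
\[
[y_0-J,y_0]\subset O.
\]

Now let $x\ge0$. The path $U^x$ visits this interval before it reaches $(-\infty,a]$. Hence the hypothesis of Lemma~\ref{lem:compare} holds for every $\tilde a<0$ and every $y\ge x$, and
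\begin{equation}\label{eq:monotone}
\Delta(x)\ge\tilde\Delta(y),\quad0\le x\le y.
\end{equation}
With $\tilde a=a$, this says that $\Delta$ is nonincreasing on $[0,\infty)$. By Lemma~\ref{lem:regions}, $K=[b,\infty)$ for some $b\ge0$, so the optimal strategy has barrier $b$.

If $\tilde a$ is another level that satisfies the hypotheses, then \eqref{eq:monotone} also holds with the two levels interchanged. Thus $\Delta=\tilde\Delta$ on $[0,\infty)$, and the barriers agree.

b) Let $b=\min K$. By Lemma~\ref{lem:regions}, $b\ge0$ and $O\subset(a,b)$. Consider one trade of the optimal strategy. After conditioning and a shift of time, it starts at a point $x\in O$ and ends at $\tau=\tau(K)\wedge\tau_a$. Apply the construction of Section~\ref{subsec:count} with these sets $K$ and $O$, and replace the trade by the barrier trades on the intervals $[T_{k-1},R_k)$.

Omitting the intervals of the second type in \eqref{eq:types} does not reduce the profit. For the third type we apply \eqref{eq:super} to $Y^k$, which starts at a point where $\Delta=0$. Since $g(U)\le g(Y^k)$, $\Delta\ge0$, and $\Delta=c$ on $O$, we get
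\[
\E_x[\Gamma(D_k,T_k\wedge\tau);D_k<\tau]\le-c\,\E_x[e^{-rT_k};T_k<\tau,\,Y^k_{T_k}\in O].
\]
Omitting these intervals therefore saves at least $cn_O$. The old commission was $c$, and the new commissions have expected discounted sum $\frac c2(1+n_a+n_O)$. By Lemma~\ref{lem:count}, the profit changes by at least
\[
cn_O+c-\tfrac c2(1+n_a+n_O)=\tfrac c2(1-n_a+n_O)\ge0 .
\]
Doing this for every trade produces a strategy with barrier $b$ whose profit at commission $c/2$ is at least $P^a_c$.
\end{proof}

\Remark Some restriction on $c$ is needed for $K$ to be a half-line. For $c<M_a$, compare \eqref{eq:super} at $\rho=\tau(O)\wedge\tau(S)\wedge\tau_a$ with the martingale identity for $v$. This gives $v-(M_a-c)\le\Delta\le v$. If $S$ has a gap, as Theorem~\ref{thm:sets} allows, then so does $K$ when $c$ is close to $M_a$.

\section{The free boundary value problem}\label{sec:FBP}

We finish by answering the questions of \cite{LLW} on the problem \eqref{eq:FBP}.

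\begin{corollary}
Consider the LLW model with $r=0$. For all parameters, \eqref{eq:FBP} has a solution $(u,b)$, and one of its solutions satisfies $\max_x(u(x)-x)\ge\frac12M_a$. Each of the following occurs for suitable parameters and a smooth density $\varphi$:
\begin{itemize}
\item[a)] The levels $b$ for which \eqref{eq:FBP} is solvable contain an interval.
\item[b)] Some solution has $u(x)<x$ at some point.
\item[c)] No solution satisfies \eqref{eq:conditions}.
\end{itemize}
\end{corollary}

\begin{proof}
By \cite[Section 3]{LLW}, the first two lines of \eqref{eq:FBP} have a unique classical solution for each $b>a$. Its second derivative is bounded in $L_2(a,b)$, locally uniformly in $b$, and its left derivative at $b$ is a continuous function of $b$. By It\^o's formula this solution is $V^a_b$. With $F(b)=v_b'(b-)$, the problem \eqref{eq:FBP} becomes $F(b)=0$, and
\begin{equation}\label{eq:taylor}
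v_b(y)=-F(b)(b-y)+O\big((b-y)^{3/2}\big),\quad a\le y\le b,
\end{equation}
locally uniformly in $b$. For $b'<b''$ the strong Markov property gives
\begin{equation}\label{eq:two}
v_{b''}(x)-v_{b'}(x)=\E_x\big[v_{b''}(U_{\tau_{a,b'}})\big].
\end{equation}

It follows that $v_b(x)$ is jointly continuous. Let $B$ be as in Theorem~\ref{thm:single}. Since $v_b\le v=0$ on $[B,\infty)$, we have $v_b\le v_B$ for $b\ge B$. Also $v_b\le v_0$ for $b\le0$. Hence $v_b(x)$ attains its maximum at some pair $(x,b)$. By Theorem~\ref{thm:single} the maximum is at least $M_a/2>0$, so $a<x<b$.

From $x$, the spread leaves any interval $(a,b')$ with $b'>x$ exactly at $b'$ with positive probability. If $F(b)<0$, then \eqref{eq:taylor} gives $v_{b''}>0$ on $[b,b'')$ for $b''$ slightly above $b$, and \eqref{eq:two} gives $v_{b''}(x)>v_b(x)$. If $F(b)>0$, then $v_b<0$ on $[b',b)$ for $b'$ slightly below $b$, and $v_{b'}(x)>v_b(x)$. Therefore $F(b)=0$, which proves the first assertion.

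For a) and b), use Proposition~\ref{prop:construction} with $\chi=0$ on $(-\infty,B]$, and let $u=x+\mu w$. If $\psi=0$, then $(u,b')$ solves \eqref{eq:FBP} for every $b'$ between the numbers $b$ and $B$ of the proposition. If $\psi$ is negative somewhere, then $(u,B)$ is a solution as in b).

For c), apply Theorem~\ref{thm:sets} with $S=[1,2]\cup[3,\infty)$. If a solution satisfied \eqref{eq:conditions}, its barrier would be optimal from every starting point, by the verification theorem of \cite{LLW}. This is impossible, since an optimal rule must close at once from $3/2$ and must not do so from $5/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BulowKlemperer}
J.~Bulow and P.~Klemperer, \emph{Auctions versus negotiations}, Amer. Econom. Rev. \textbf{86} (1996), 180--194.

\bibitem{CIN}
S.~Christensen, A.~Irle, and A.~Novikov, \emph{An elementary approach to optimal stopping problems for AR(1) sequences}, Sequential Anal. \textbf{30} (2011), 79--93.

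\bibitem{CST}
S.~Christensen, P.~Salminen, and B.~Q. Ta, \emph{Optimal stopping of strong Markov processes}, Stochastic Process. Appl. \textbf{123} (2013), 1138--1159.

\bibitem{ChristensenSohr}
S.~Christensen and T.~Sohr, \emph{General optimal stopping with linear costs}, arXiv:2001.09470.

\bibitem{ELT}
E.~Ekstr\"om, C.~Lindberg, and J.~Tysk, \emph{Optimal liquidation of a pairs trade}, Advanced Mathematical Methods for Finance, Springer, 2011, pp.~247--255.

\bibitem{Endres}
S.~Endres and J.~St\"ubinger, \emph{Optimal trading strategies for L\'evy-driven Ornstein--Uhlenbeck processes}, Applied Economics \textbf{51} (2019), 3153--3169.

\bibitem{Gatev}
E.~Gatev, W.~Goetzmann, and G.~Rouwenhorst, \emph{Pairs trading: performance of a relative-value arbitrage rule}, Rev. Financ. Stud. \textbf{19} (2006), 797--827.

\bibitem{HJ}
S.~Hamad\`ene and M.~Jeanblanc, \emph{On the starting and stopping problem: application in reversible investments}, Math. Oper. Res. \textbf{32} (2007), 182--192.

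\bibitem{LLW}
S.~Larsson, C.~Lindberg, and M.~Warfheimer, \emph{Optimal closing of a pair trade with a model containing jumps}, Appl. Math. \textbf{58} (2013), 249--268; cited as in arXiv:1004.2947.

\bibitem{LeungLi}
T.~Leung and X.~Li, \emph{Optimal mean reversion trading with transaction costs and stop-loss exit}, Int. J. Theor. Appl. Finance \textbf{18} (2015); arXiv:1411.5062.

\bibitem{LeungLu}
T.~Leung and K.~W. Lu, \emph{Monte Carlo simulation for trading under a L\'evy-driven mean-reverting framework}, arXiv:2309.05512.

\bibitem{PS}
G.~Peskir and A.~Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, Basel, 2006.

\bibitem{RoughgardenTardos}
T.~Roughgarden and \'E.~Tardos, \emph{How bad is selfish routing?}, J. ACM \textbf{49} (2002), 236--259.

\bibitem{Sato}
K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

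\bibitem{Schaeffer}
D.~G. Schaeffer, \emph{Some examples of singularities in a free boundary}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{4} (1977), 133--144.

\bibitem{SongZhang}
Q.~Song and Q.~Zhang, \emph{An optimal pairs-trading rule}, Automatica \textbf{49} (2013), 3007--3014; arXiv:1302.6120.

\end{thebibliography}

\end{document}
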